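\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\gate}{gt}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\mono}{\overset{\geq}{\longrightarrow}}

\title{Monotone Missing Data with Hidden Variables:\\ Exposed Cores and Full Law Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tikka and Karvanen gave separate sufficient conditions under which monotone missingness helps and prevents identification in missing data DAGs. We give a single graphical criterion, the exposure of all cores, that allows arbitrary monotone edges together with arbitrary hidden confounding. For variables with finite state spaces, the criterion is necessary for full law identifiability in every graph. It is also sufficient whenever each response indicator can be ordered before its variable, as in longitudinal studies, and in a second class that contains all DAGs. In every graph, it is necessary and sufficient when unforced nonresponse probabilities lie below a threshold that depends only on the graph. An example shows that this threshold cannot be removed. Deciding identifiability is $\Pi_2^p$-complete already in the longitudinal class, so no efficiently checkable path criterion can be complete unless $\mathrm{NP}=\mathrm{coNP}$. We also show that monotonicity can make the target law identifiable.
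\end{abstract}

\section{Introduction}

In many studies, one measurement is a precondition for another. A participant who drops out misses all later visits, and a person who ignores a questionnaire may never be invited to an examination. Participation also tends to depend on traits that are never recorded, such as motivation or frailty. A realistic model of nonresponse therefore often needs both monotone relationships and hidden variables.

Graphical models make such assumptions explicit \citep{mohan}. When every missingness pattern has positive probability, the identifiability of the full law, that is, of the joint distribution of the data variables and the response indicators, is well understood. \citet{bhatt} found the colluder obstruction, and \citet{nabi} proved complete criteria both with and without hidden variables.

Monotonicity gives some patterns probability zero, and these criteria then fail in both directions. \citet{tk} showed that some colluders become harmless, whereas a self-censoring path becomes an obstruction. Their conditions are sufficient only. They asked for a general criterion, hypothesized that self-censoring paths are the only new obstruction, and suggested that monotonicity does not help in identifying the target law.

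In this paper, we associate with each graph a collection of \emph{cores}, which index the factors from which the full law is built. A core is \emph{exposed} if it arises in a context where none of the variables it depends on is missing. We prove that
\[
 \text{the full law is identifiable}\quad\Longleftrightarrow\quad\text{every core is exposed}
\]
for every graph in which each indicator can be ordered before its variable, however the monotone and bidirected edges are arranged. The equivalence holds for \emph{all} graphs when unforced nonresponse is sufficiently rare. The implication from left to right needs neither assumption, but the converse can fail when both are dropped. We also determine the complexity of the criterion, derive its form in DAGs, and answer the two conjectures above in the negative.

Sections~\ref{sec:notation} and~\ref{sec:model} set up the notation and the model, and Section~\ref{sec:id} reviews earlier results. Section~\ref{sec:gain} presents the criterion and its sufficiency. Section~\ref{sec:loss} treats necessity and complexity, and Section~\ref{sec:disc} discusses what remains open. The proofs are in Appendices~\ref{app:gain} and~\ref{app:loss}.

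\section{Notation and Definitions}\label{sec:notation}

Let $\sG$ be an acyclic directed mixed graph (ADMG) with vertex set $V$. It has directed edges, which form no cycle, and bidirected edges. Vertices are identified with random variables. A configuration $v$ assigns a value $v_a$ to each $a\in V$. We often omit the braces of singletons.

For $A\subseteq V$, let $\pa(A)$ be the set of vertices that have a child in $A$. This set may intersect $A$. The \emph{family} of $A$ is $\fa(A)=A\cup\pa(A)$, and $A$ is \emph{ancestral} if $\fa(A)=A$. A nonempty set is \emph{connected} if it is connected by the bidirected edges between its members. The \emph{districts} of $A$ are its maximal connected subsets. Given a topological order, $V_k$ consists of the vertex $k$ and all earlier vertices.

\section{Missing Data Models with Hidden Variables}\label{sec:model}

The set $V$ consists of fully observed variables, partially observed variables $X_j$, and their binary response indicators $R_j$. The first two kinds are called \emph{data variables}. Our $X_j$ is the actual variable, written $X_j^{(1)}$ by \citet{tk}, and it is recorded exactly when $R_j=1$. No indicator is a parent of a data variable. The \emph{full law} is $p(v)$, the \emph{target law} is its margin over the data variables, and the \emph{observed data law} is the law of the indicators and the recorded values. Throughout, the data variables have fixed but arbitrary finite state spaces with at least two values. In examples, data variables that are not mentioned are isolated.

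Some directed edges between indicators are declared \emph{monotone}. The edge $R_i\mono R_j$ means that $R_i=0$ forces $R_j=0$. A configuration that respects all monotone edges is \emph{feasible}. We write $a\prec b$ if a directed path of one or more monotone edges leads from $a$ to $b$, and $a\preceq b$ if $a\prec b$ or $a=b$. Put
\[
\begin{gathered}
 \up A=\{b: a\preceq b\text{ for some }a\in A\},\qquad
 \dn A=\{b: b\preceq a\text{ for some }a\in A\},\\
 \gate(A)=\{b: b\prec a\text{ for some }a\in A\}.
\end{gathered}
\]
The members of $\gate(A)$ are the \emph{gates} of $A$.

Bidirected edges represent independent hidden variables $U$: we have $a\leftrightarrow b$ exactly when $a$ and $b$ share a hidden parent. The hidden variables may have any finite state spaces.

\begin{defin}
The model $\sM(\sG)$ consists of the laws
\begin{equation}\label{eq:model}
 p(v)=\sum_u p(u)\prod_{a\in V}p(v_a\mid v_{\pa(a)},u)
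\end{equation}
that are positive at all feasible configurations. The kernel of $a$ depends on $u$ only through the hidden parents of $a$, and it puts all its mass on $0$ if a monotone parent of $a$ is $0$.

For $0<\epsilon<1$, the submodel $\sM_\epsilon(\sG)$ consists of the laws that have such a representation with $p(R_j=0\mid v_{\pa(R_j)},u)\le\epsilon$ for every $j$ whenever all monotone parents of $R_j$ equal $1$.
\end{defin}

The submodel limits the probability of unforced nonresponse. It places no bound on the odds ratios that describe how nonresponse depends on missing or hidden values.

Following \citet{tian}, let $Q_A(v)$ be the right-hand side of \eqref{eq:model} with the product restricted to $a\in A$. It depends only on $v_{\fa(A)}$, it is positive at feasible $v$, and it equals $p(v_A)$ if $A$ is ancestral. Directly from the definition,
\begin{equation}\label{eq:Q}
 Q_A=\prod_{D\text{ district of }A}Q_D,\qquad
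 \sum_{v_h}Q_A=Q_{A\setminus h}\quad\text{for }h\in A\setminus\pa(A).
\end{equation}
Monotonicity adds a third rule. For feasible $v$,
\begin{equation}\label{eq:forced}
 Q_A(v)=Q_{A\setminus h}(v)\quad\text{if a gate of $h$ has the value $0$.}
\end{equation}
Thus forced nonresponse acts as an intervention, and it can split a district.

\section{Identifiability in Missing Data Models}\label{sec:id}

\begin{defin}
The full law (the target law) is identifiable in a model if any two members of the model with the same observed data law have the same full law (target law).
\end{defin}

Without monotone edges, \citet{nabi} showed that the full law is identifiable exactly when no $X_j$ is joined to $R_j$ by a \emph{colluding path}, a path on which all intermediate vertices, if any, are colliders. With monotone edges, Theorems~1--5 of \citet{tk} identify the conditional distribution of a colluded indicator under various independence conditions. Their Theorem~6 shows that $p(X_j)$ is not identifiable in the presence of a \emph{self-censoring path}, that is, an edge $X_j\to R_i$ with $R_i\preceq R_j$.

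Later work has not closed the gap between these conditions, as far as we know. \citet{phung} give a constructive identification method that tolerates certain unsupported patterns. \citet{mathur} use context-specific graphs, including monotone ones, to characterize missingness at random. \citet{karvanen} derives new obstructions for the target law in ADMGs under positivity, and notes that such results need not carry over to monotone patterns.

Rule \eqref{eq:forced} is a form of context-specific independence. For causal effects, such independences make identification NP-hard \citep{thk}, and the case where the contexts are set by control variables was solved by \citet{mokh}. Here the contexts are set by indicators that may themselves be confounded, and entering a context also hides variables.

We borrow three ideas from the literature on hidden variables. Our rigid sets are modeled on the hedges of \citet{hedge}. Our expansion of the full law adapts the M\"obius parameterization of nested Markov models \citep{er}. Our counterexamples perturb an independence model along bidirected trees, in the spirit of \citet{evans}.

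\section{Identifiability Gained through Exposure}\label{sec:gain}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.5,>=stealth,semithick]
\node (r1) at (0,0) {$R_1$};
\node (r2) at (1.2,0) {$R_2$};
\node (r3) at (2.4,0) {$R_3$};
\node (r4) at (3.6,0) {$R_4$};
\node (r5) at (1.2,1) {$R_5$};
\node (x) at (3.6,1) {$X_1$};
\draw[->] (r1) -- (r2) node[midway,above] {$\geq$};
\draw[->] (r5) -- (r2) node[midway,left] {$\geq$};
\draw[->] (r2) -- (r3);
\draw[->] (r3) -- (r4);
\draw[->] (x) -- (r4);
\draw[<->,dashed] (r2) to[bend left=40] (r3);
\draw[<->,dashed] (r2) to[bend right=30] (r4);
\end{tikzpicture}
\caption{The full law is identifiable in this graph, but not after $R_5$ and its variable are deleted.}
\label{fig}
\end{figure}

Consider Figure~\ref{fig}. It could describe a cohort where a clinic visit ($R_2$) requires both a baseline questionnaire ($R_1$) and a consent form ($R_5$), while two postal follow-ups ($R_3,R_4$) are sent to everyone. The path $R_1\to R_2\leftrightarrow R_4\leftarrow X_1$ is colluding, so the full law would not be identifiable without monotonicity. With monotonicity, whenever $r_1r_5=0$ and $r_2=0$,
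\[
 p(x_1,r)=p(x_1)\,p(r_1)\,p(r_5)\,Q_{R_3}(r_3\mid r_2=0)\,Q_{R_4}(r_4\mid r_3,x_1).
\]
The only difficult factor is the last one, which is needed when $X_1$ is missing. The same factor occurs when $R_1=1$ and $R_5=0$, and there it can be read off:
\[
 Q_{R_4}(r_4\mid r_3,x_1)=p(r_4\mid r_3,x_1,R_1=1,R_5=0).
\]
Hence the full law is identifiable. In general, a factor may appear only after other vertices have been summed out. The next definition describes what is left when this is no longer possible.

\begin{defin}\label{def:core}
A \emph{context} is a set $S\subseteq V$ with $\up S=S$. A set $A$ is \emph{active} in $S$ if $\gate(A)\cap S=\emptyset$. Put
\[
 T(A,S)=\dn(\pa(A)\setminus S).
\]
The set $A$ is \emph{$S$-rigid} if it is connected and active and $A\subseteq S\cup T(A,S)$. If $C$ is a maximal $S$-rigid set, the pair $(C,T(C,S))$ is a \emph{core}, and $S$ \emph{generates} it.

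A core $(C,T)$ is \emph{exposed} if it is generated by some context that contains no $R_j$ with $X_j\in\fa(C)$.
\end{defin}

One should think of the indicators in $S$ as set to $0$, of the data variables in $S$ as retained, and of all other vertices as summed out where possible. A member of $T(A,S)$ cannot be summed out of $Q_A$, because it is a parent of $A$ or a gate of a parent that equals $1$.

The cores generated by $S$ can be found in polynomial time. Start from the districts of the set of active vertices. While some current set $A$ has a vertex $h\notin S\cup T(A,S)$, replace $A$ by the districts of $A\setminus h$. No rigid subset of $A$ contains $h$, so the final sets are the maximal rigid sets. In Figure~\ref{fig}, the context $\{R_1,R_2,R_4\}$ generates the core $(\{R_4\},\{R_3,X_1\})$, and the context $\{R_5,R_2,R_4\}$ exposes it.

Exposure rules out the following analogue of a colluding path.

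\begin{defin}
A connected set $A$ is \emph{colluding} if $\fa(A)$ contains vertices $R_i$ and $X_j$ such that $R_i\preceq R_j$ and $R_i\notin\gate(A)$.
\end{defin}

\begin{lem}\label{lem:coll}
If every core is exposed, there is no colluding set.
\end{lem}

\begin{defin}
The graph $\sG$ is \emph{chronological} if it has a topological order in which $R_j$ precedes $X_j$ for every $j$. It is \emph{confined} if, whenever $R_i\prec z$ and $z$ has a bidirected edge, $R_i$ is also a gate of every descendant of $z$.
\end{defin}

Chronological graphs cover longitudinal studies in which response depends directly on earlier responses and on earlier measurements, whether recorded or not. Their bidirected edges are unrestricted, and any of their directed edges between indicators may be monotone. Figure~\ref{fig} is chronological but not confined. All DAGs and all ADMGs without monotone edges are confined.

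\begin{thm}\label{thm:gain}
Suppose that every core of $\sG$ is exposed.
\begin{enumerate}
\item[(a)] If $\sG$ is chronological, the full law is identifiable in $\sM(\sG)$.
\item[(b)] There is $\epsilon_0>0$, depending on $\sG$ but not on any state space, such that the full law is identifiable in $\sM_\epsilon(\sG)$ for all $\epsilon\le\epsilon_0$.
\item[(c)] If $\sG$ is confined, the full law is identifiable in $\sM(\sG)$. Here it suffices that there is no colluding set.
\end{enumerate}
\end{thm}

Parts (a) and (b) carry the main content. We expand the full law in the factors $Q_C$ of the cores and show that maximal exposing contexts give a triangular system for these factors. The only terms that break triangularity come from indicators that are ordered after the variables they reveal. These terms are absent in (a), and they define a contraction in (b). Part (b) also has a consequence for the unrestricted model.

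\begin{cor}\label{cor:generic}
Suppose that every core is exposed, and fix the state spaces of the hidden variables. For almost every choice of the parameters in \eqref{eq:model}, only finitely many full laws of that form have the resulting observed data law.
\end{cor}

Contrary to the suggestion in Section~7 of \citet{tk}, the gain from monotonicity can extend to the target law.

\begin{prop}\label{prop:target}
Consider the DAG with edges $X_3\to X_1$, $X_3\to R_1\to R_2\to R_3$, $X_1\to R_2$ and $X_1\to R_3$, where $X_1$ has four states and $X_3$ has two. Without monotone edges, the target law is not identifiable. If $R_1\to R_2$ is the only monotone edge, the full law is identifiable.
\end{prop}

\section{Identifiability Lost without Exposure}\label{sec:loss}

Delete $R_5$ and its variable from Figure~\ref{fig}. The new graph has no self-censoring path and no colluding set. The context $\{R_1,R_2,R_4\}$ still generates a core with $C=\{R_4\}$. However, $\{R_2,R_3,R_4\}$ is rigid in every context that contains $R_4$ but not $R_1$, so this core is no longer exposed. In the cohort, the only people who are barred from the clinic are now those whose baseline value is unknown. The next theorem shows that the full law is then not identifiable.

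\begin{thm}\label{thm:loss}
If some core of $\sG$ is not exposed, the full law is not identifiable in $\sM_\epsilon(\sG)$ for any $\epsilon$, and hence not in $\sM(\sG)$.
\end{thm}

Together, Theorems~\ref{thm:gain} and~\ref{thm:loss} give our main result.

\begin{cor}\label{cor:main}
For any $\sG$, the following are equivalent:
\begin{enumerate}
\item[(i)] every core is exposed;
\item[(ii)] the full law is identifiable in $\sM_\epsilon(\sG)$ for some $\epsilon>0$.
\end{enumerate}
If $\sG$ is chronological or confined, they are also equivalent to
\begin{enumerate}
\item[(iii)] the full law is identifiable in $\sM(\sG)$.
\end{enumerate}
\end{cor}

By Lemma~\ref{lem:coll} and Theorem~\ref{thm:gain}(c), these conditions reduce in confined graphs to the absence of colluding sets. Without monotone edges, this is the criterion of \citet{nabi}. In a DAG, it excludes exactly the self-censoring paths and the structures $R_i\to R_k\leftarrow X_j$ with $R_i\preceq R_j$ and $R_i\not\prec R_k$. In particular, the DAG with $R_1\mono R_2$ and $R_1\to R_3\leftarrow X_2$ has no colluder and no self-censoring path, yet its full law is not identifiable. This disproves the hypothesis of \citet{tk}.

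Outside the confined class, no list of forbidden subgraphs can characterize identifiability, because the identifiable graph of Figure~\ref{fig} has a nonidentifiable induced subgraph. Our criterion instead has the form ``for every context there exists a context.'' The next result shows that this alternation is inherent in the problem.

\begin{thm}\label{thm:hard}
Deciding whether every core of a given graph is exposed is $\Pi_2^p$-complete. So is deciding whether the full law is identifiable in $\sM(\sG)$ for a given chronological graph $\sG$, even if only one data variable has an incident edge.
\end{thm}

Thus, unless $\mathrm{NP}=\mathrm{coNP}$, neither identifiability nor its failure can be characterized by the presence of a path or of any other short certificate that can be checked in polynomial time.

Finally, some assumption beyond exposure is needed in Theorem~\ref{thm:gain}.

\begin{prop}\label{prop:gap}
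There is a graph $\sG$ in which every core is exposed but the full law is not identifiable in $\sM(\sG)$.
\end{prop}

\section{Discussion}\label{sec:disc}

A monotone edge both hides variables and intervenes on the response process. The exposure criterion compares these two effects: each factor that arises in some context must also arise in a context where its arguments are recorded. This one condition accounts for harmless colluders, for self-censoring paths, and for the hedge-like obstruction of Section~\ref{sec:loss}.

We have not characterized identifiability in the unrestricted model $\sM(\sG)$ for graphs that are neither chronological nor confined. For these graphs exposure is necessary, and it gives identifiability under rare nonresponse and finitely many solutions generically. Proposition~\ref{prop:gap} shows that an exact answer needs a further condition. We have also not optimized $\epsilon_0$, and the value that the proof yields is very small. Extensions to continuous variables and to the target law are left for future work.

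\appendix

\section{Proofs for Section~\ref{sec:gain}}\label{app:gain}

We use the following consequences of Definition~\ref{def:core}.
\begin{enumerate}
\item[(F1)] The set $T(A,S)$ is disjoint from $S$ and increases with $A$, and $\pa(A)\subseteq S\cup T(A,S)$. If $A$ is active, its monotone parents lie outside $S$, so $\gate(A)\subseteq T(A,S)$.
\item[(F2)] The union of two intersecting $S$-rigid sets is $S$-rigid. Hence distinct maximal ones are disjoint.
\item[(F3)] If $S$ generates $(C,T)$, then $S\cap\fa(C)=\fa(C)\setminus T$ and $T=\dn(\pa(C)\cap T)$.
\item[(F4)] The set $T(A,S)$ and the rigidity of $A$ depend on $S$ only through $S\cap\fa(A)$. The last vertex of a rigid set $A$ in a topological order cannot lie in $T(A,S)$, so it is a $\preceq$-minimal element of $S$.
\end{enumerate}
We order cores by inclusion of both components.

\begin{proof}[Proof of Lemma~\ref{lem:coll}]
Let $A$ be colluding, with $R_i$ and $X_j$ as in the definition. The set $S=V\setminus\gate(A)$ is a context, and $A$ is $S$-rigid by (F1). So $S$ generates a core $(C,T)$ with $A\subseteq C$, $X_j\in\fa(C)$ and $R_i\in S\cap\fa(C)$. By (F3), every context that generates this core contains $R_i$, and hence $R_j$. The core is not exposed.
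\end{proof}

\subsection{Expansion into cores}

Let $Q_A^S$ denote $Q_A$ with the indicators in $S$ set to $0$ and all other indicators set to $1$. It is a positive function of the data variables. By (F3), $Q_C^S$ is the same for all contexts $S$ that generate a given core $(C,T)$. We call it the \emph{factor} of the core.

Call a pair $(A,S)$ \emph{closed} if $A$ is connected and active in $S$ and, for every $B\subseteq A$, each $(S\cup\up B)$-rigid set that meets $A$ is contained in $A$. By (F4), if the minimal elements of $S$ lie in $V_k$ and $D$ is a district of the active vertices of $V_k$, then $(D,S)$ is closed. By \eqref{eq:Q} and \eqref{eq:forced},
\begin{equation}\label{eq:prefix}
 Q_{V_k}^S=\prod_D Q_D^S,
\end{equation}
where the product runs over these districts.

If $(A,S)$ is closed and $A$ is $S$-rigid, then $A$ is a maximal $S$-rigid set, so the pair gives a core. Otherwise choose a \emph{pivot} $h\in A\setminus(S\cup T(A,S))$ by a fixed rule. The \emph{successors} of $(A,S)$ are $(A,S\cup\up h)$ and the pairs $(D,S)$, where $D$ is a district of $A\setminus h$.

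\begin{lem}\label{lem:expand}
The successors of a closed pair are closed. If $h$ is an indicator, then
\begin{equation}\label{eq:ind}
 Q_A^S+Q_A^{S\cup\up h}=\prod_D Q_D^S.
\end{equation}
If $h$ is a data variable, then
\begin{equation}\label{eq:data}
 Q_A^S=Q_A^{S\cup\up h}\qquad\text{and}\qquad\sum_{v_h}Q_A^S=\prod_D Q_D^S.
\end{equation}
\end{lem}

\begin{proof}
By (F1), $h\notin\gate(A)$. So $A$ is active in $S\cup\up h$, and the first successor is closed.

Next let $B\subseteq D$ and $S'=S\cup\up B$, and let $C$ be an $S'$-rigid set that meets $D$. Then $C\subseteq A$. Suppose that $h\in C$. Since $T(C,S')\subseteq T(A,S)$, rigidity gives $h\in S'$. Then $h$ has a gate in $B$, which contradicts the activity of $C$. So $C$ is a connected subset of $A\setminus h$, and $C\subseteq D$.

Finally, $h\notin\pa(A)$ by (F1). Since $h\notin T(A,S)$, the set $\up h$ meets $\fa(A)\setminus S$ only in $h$. The identities now follow from \eqref{eq:Q}.
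\end{proof}

The number $|A\setminus S|$ decreases at each step. Repeatedly taking successors therefore gives a finite \emph{expansion tree}. It is determined by the graph, and its leaves give cores.

\subsection{Proof of Theorem~\ref{thm:gain}(a) and (b)}

Take two laws $p,p'$ in the relevant model with the same observed data law, and fix a representation of each. Let $n=|V|$ and
\[
 \Delta=\max_{v\text{ feasible}}|\log(p(v)/p'(v))|<\infty.
\]
In case (a), use a chronological order and put $\eta=0$. In case (b), use any topological order, assume $\epsilon\le1/(2n)$, and put $\eta=\epsilon\Delta$.

Call a positive quantity $F$, with counterpart $F'$ in the second representation, \emph{stable} if $|\log(F/F')|\le c\eta$ at all values of its arguments, where $c$ depends only on $\sG$. Products and quotients of stable quantities are stable. A sum of positive terms inherits any bound that is common to its terms. Thus summing over a variable preserves stability, whatever the size of its state space. We will also use
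\begin{equation}\label{eq:lip}
 \Bigl|\log\frac{1-\theta}{1-\theta'}\Bigr|\le2\kappa\Bigl|\log\frac{\theta}{\theta'}\Bigr|
 \qquad\text{for }0<\theta,\theta'\le\kappa\le\tfrac12,
\end{equation}
which follows by differentiating $t\mapsto\log(1-e^t)$.

\paragraph{Step 1: from the leaves to the root.}
If the factors at all leaves below $(A,S)$ are stable, then so is $Q_A^S$. To see this, use induction on the tree. For a data pivot, apply the first identity in \eqref{eq:data}. For an indicator pivot, \eqref{eq:ind} gives $Q_A^S=(1-\theta)\prod_DQ_D^S$, where $\theta=Q_A^{S\cup\up h}/Q_{A\setminus h}^S$ is stable. In case (a), this means that $\theta=\theta'$. In case (b), we have $\theta,\theta'\le\epsilon$ because $h$ is active, and \eqref{eq:lip} applies.

\paragraph{Step 2: choice of a context.}
We show that the factor of every core $\tau=(C,T)$ is stable. Let $k$ be the last vertex of $C$. By induction, assume the claim for all cores with an earlier last vertex, and for all cores strictly greater than $\tau$ with last vertex $k$. Put
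\[
 W=\dn\{R_j:X_j\in\fa(C)\}.
\]
By exposure, some context $S_0$ generates $\tau$ and is disjoint from $W$. By (F4), so does $\up(S_0\cap V_k)$. Choose $S$ maximal among the contexts that generate $\tau$, are disjoint from $W$, and have all their minimal elements in $V_k$.

Expand all pairs $(D,S)$ in \eqref{eq:prefix}. At every node $(A,S')$ we have $A\subseteq V_k$ and $S'\supseteq S$, and the minimal elements of $S'$ lie in $V_k$. If $k\notin A$, then $Q_A^{S'}$ is stable by the induction hypothesis and Step~1. We claim that every node with $k\in A$ satisfies
\begin{equation}\label{eq:inv}
 C\subseteq A,\qquad S'\cap(T\cup W)=\emptyset.
\end{equation}
This holds at the root. If it holds at $(A,S')$, then $T\subseteq T(A,S')$ by (F3). As $C\subseteq S\cup T$, the pivot $h$ lies outside $C\cup T$. It also lies outside $W$: we have $h\notin\gate(A)$, so $h\in W$ would make $A$ colluding, contrary to Lemma~\ref{lem:coll}. Since $T\cup W$ is closed downwards, it is disjoint from $\up h$. So \eqref{eq:inv} holds at the successors that contain $k$.

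Consequently, a leaf $(A,S')$ with $k\in A$ gives a core that is at least $\tau$. If $S'\ne S$, this core differs from $\tau$ by the maximality of $S$. The induction hypothesis and Step~1 now show that $Q_A^{S'}$ is stable at every node with $S'\ne S$.

\paragraph{Step 3: solving for the factor.}
The remaining nodes form a chain $(A_0,S),\dots,(A_\ell,S)$ with $A_\ell=C$. By Lemma~\ref{lem:expand}, $Q_{A_{t+1}}^S$ is obtained from $Q_{A_t}^S$ by adding a stable term or summing over a variable, and then dividing by a stable product. So stability passes down the chain. If the pivot at some $A_t$ is a data variable, then $Q_{A_t}^S$ is stable by the first identity in \eqref{eq:data}, and we are done.

Otherwise, \eqref{eq:prefix} and repeated use of \eqref{eq:ind} give
\[
 b\,Q_C^S=Q_{V_k}^S+e,
\]
where $b$ is stable and $e$ is stable or identically zero. Sum over the data variables in $V_k\setminus\fa(C)$, on which $Q_C^S$ does not depend. This yields
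\[
 Q_C^S=\frac{p(E)+\sum e}{\sum b}.
\]
Here the event $E$ specifies the values of the data variables in $\fa(C)$ and sets the indicators in $V_k$ according to $S$. It remains to show that $p(E)$ is stable. Write
\[
 p(E)=\frac{p(E,W=1)}{1-\theta},\qquad \theta=p(W\ne1\mid E),
\]
where $W=1$ means that all indicators in $W$ equal $1$. The numerator is determined by the observed data law. If $W\subseteq V_k$, then $\theta=\theta'=0$. This always happens in case (a).

In case (b) with $W\not\subseteq V_k$, suppose that $E$ occurs and $W\ne1$. The first zero in $W$ then comes after $k$, and all its monotone parents equal $1$. A union bound gives $0<\theta,\theta'\le n\epsilon$. Moreover, $|\log(\theta/\theta')|\le2\Delta$. By \eqref{eq:lip}, $|\log(p(E)/p'(E))|\le4n\epsilon\Delta=4n\eta$. This completes the induction, whose number of steps depends only on $\sG$.

\paragraph{Step 4: conclusion.}
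By Step~1 and \eqref{eq:prefix} with $V_k=V$, the full law is stable. That is, $\Delta\le c\eta$ for some $c=c(\sG)\ge1$. In case (a), $\Delta=0$. In case (b), $\Delta\le c\epsilon\Delta$, so $\Delta=0$ for $\epsilon\le\epsilon_0=1/(2nc)$. \qed

\subsection{Proof of Theorem~\ref{thm:gain}(c)}

We use a recursion over patterns, as is customary in models without self-censoring \citep{sr,phung}. Order the data variables first and denote their values by $x$. Number the indicators topologically, and list the feasible patterns lexicographically with $1$ before $0$. Suppose that $p$ and $p'$ have the same observed data law and agree at all patterns before $r$. It suffices to show that $p(x,r)/p'(x,r)$ does not depend on $x_j$ for any $j$ with $r_j=0$. Summing over the missing values then shows that the ratio is $1$.

Fix such a $j$, and choose a $\preceq$-minimal $R_i\preceq R_j$ with $r_i=0$. The two full laws agree on the event $E=\{R_{<i}=r_{<i},R_i=1\}$. We have
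\[
 p(x,r)=p(x,E)\,\frac{p(R_i=0\mid x,r_{<i})}{p(R_i=1\mid x,r_{<i})}\prod_{k>i}p(r_k\mid x,r_{<k}).
\]
Take the zeros of $r$ as the context. An inactive $R_k$ contributes the factor $1$. An active $R_k$ has the conditional law $Q_D/Q_{D\setminus R_k}$, where $D$ is its district among the active vertices of $V_{R_k}$. Since $R_i\notin\gate(D)$ and $D$ is not colluding, $\fa(D)$ cannot contain both $R_i$ and $X_j$. In particular, the odds of $R_i$ do not depend on $x_j$.

Now let $k>i$ and $X_j\in\fa(D)$, so that $R_i\notin\fa(D)$. Let $Z$ consist of the vertices $z\succ R_i$ that have a bidirected edge, together with their descendants. By confinement, all members of $Z$ are inactive. The set $A=V_{R_k}\setminus Z$ is ancestral and contains $D\cup V_{R_i}$.

Change $r_i$ to $1$ to obtain a feasible configuration $v^*$. The vertices of $A$ that become active have no bidirected edges, so $D$ remains a district of the active vertices of $A$. Hence
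\[
 p(r_k\mid x,r_{<k})=\frac{Q_D(v^*)}{Q_{D\setminus R_k}(v^*)}=p(r_k\mid v^*_{A\setminus R_k}).
\]
The conditioning event on the right lies within $E$, so this factor is the same under $p$ and $p'$. Every factor of $p(x,r)$ is therefore either free of $x_j$ under both laws or common to both. \qed

\subsection{Remaining proofs}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Let $\Phi$ and $\Psi$ be the polynomial maps from the parameters to the full law and to the observed data law. Then $\Psi=L\circ\Phi$ with $L$ linear. By Theorem~\ref{thm:gain}(b), there is a nonempty open set within which $\Phi$ is constant on the fibers of $\Psi$. Choose a point of this set where both Jacobians have maximal rank. The constant rank theorem gives $\ker d\Psi\subseteq\ker d\Phi$ there, so the two ranks are equal. The Zariski closures of the two images are thus irreducible varieties of the same dimension, and $L$ is a dominant map between them. Its fibers are finite outside a proper subvariety, whose preimage under $\Psi$ has measure zero.
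\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
With $R_1\mono R_2$ there is no colluding set, so Theorem~\ref{thm:gain}(c) applies. For the nonmonotone model, write $X_3=y$ and $X_1=(a,b)$ with $y,a,b\in\{-1,1\}$, and put $s=2r_2-1$. For $0<|t|<1/4$, let
\[
\begin{aligned}
 p(y,r_1)&=\tfrac14\bigl(1+(1-r_1)ty\bigr), &
 p(a,b\mid y)&=\tfrac14(1+ay/2),\\
 p(r_2\mid a,b,r_1)&=\tfrac12\bigl(1-4t(1-r_1)abs\bigr), &
 p(R_3=1\mid a,b,r_2)&=\tfrac12(1+bs/2),
\end{aligned}
\]
and let $X_2$ be independent of everything else. On $R_1=1$, the law does not depend on $t$. Furthermore,
\[
 p(y,R_1=0,r_2,R_3=1)=\frac{(1+ty)(1-ty)}{16}=\frac{1-t^2}{16},\qquad p(R_1=0,r_2)=\frac14.
\]
So $t$ and $-t$ give the same observed data law, whereas $p(y)=(2+ty)/4$ differs between them.
\end{proof}

\section{Proofs for Section~\ref{sec:loss}}\label{app:loss}

\subsection{Exact perturbations}

Let all variables take values in $\{0,1\}$, and fix $0<\pi<1$. Let $\mu_a(v)$ be the product of the values of the monotone parents of $a$. The \emph{reference kernels} are $p_0(v_a=1\mid v_{\pa(a)})=\pi\mu_a(v)$, and we write $Q^0_A$ for their product over $A$. Put $\chi(t)=(t-\pi)/(1-\pi)$. For a connected set $C$, a \emph{$C$-term} is a function on feasible configurations of the form
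\[
 \alpha\prod_{a\in C}\chi(v_a)\prod_{a\in\gate(C)}v_a\prod_{a\in\pa(C)}\phi_a(v_a),
\]
where the real constant $\alpha$ and the real functions $\phi_a$ are arbitrary.

\begin{lem}\label{lem:real}
Let $C_1,\dots,C_m$ be connected sets with a common vertex, let $f_t$ be a $C_t$-term, and let $D\supseteq\bigcup_tC_t$. For all small $\beta>0$, there are kernels for the vertices of $D$, compatible with $\sG$, such that $Q_D=Q_D^0(1+\beta\sum_tf_t)$ at feasible configurations. They tend to the reference kernels as $\beta\to0$.
\end{lem}

\begin{proof}
Assign each parent of $C_t$ to one of its children in $C_t$. This allows us to write $f_t=\prod_{a\in C_t}\mu_a\chi(v_a)\gamma_{t,a}(v_{\pa(a)})$. Choose a bidirected spanning tree of each $C_t$. For each edge $e$ of the $t$th tree, store an independent uniform sign $\xi_{t,e}$ in a hidden parent of its two ends. Give $a$ the kernel
\[
 p_0(v_a\mid v_{\pa(a)})\Bigl(1+\mu_a\chi(v_a)\sum_{t:\,a\in C_t}\beta^{1/|C_t|}\gamma_{t,a}\prod_{e\ni a}\xi_{t,e}\Bigr).
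\]
It is normalized because $\chi$ has mean zero under Bernoulli$(\pi)$. For small $\beta$ it is nonnegative and has the same support as the reference kernel.

Expand the product of the kernels. Each vertex selects either the summand $1$ or one index $t$. A product survives averaging over the signs only if, for each $t$, all or none of the vertices of $C_t$ select $t$. As the sets have a common vertex, at most one index is selected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}

It suffices to treat binary data variables, since states can be split by independent noise that all children ignore. Take $\pi>1-\epsilon$. For small $\beta$, the laws given by Lemma~\ref{lem:real} with $D=V$ then lie in $\sM_\epsilon(\sG)$.

\paragraph{Step 1: a colluding set that contains its indicator.}
Suppose that there are a connected set $A$, a variable $X_j\in\fa(A)$, and a vertex $w\in A\setminus\gate(A)$ with $w\preceq R_j$. Let $P$ be the vertex set of a shortest bidirected path in $A$ from $w$ to $X_j$ or to a child of $X_j$. Put $P'=P\setminus w$ if this set is nonempty, and $P'=\{X_j\}$ otherwise. For $B\in\{P,P'\}$, the function
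\[
 f_B=\prod_{a\in B\cup\{X_j\}}\chi(v_a)\prod_{a\in\gate(B)}v_a
\]
is a $B$-term. The two laws $p_0(1+\beta f_B)$ agree when $v_w=1$, and hence when $R_j=1$. They also agree after summation over $x_j$, so they have the same observed data law. At the configuration whose set of zeros is $\up w$, we have $f_{P'}=1$ and $f_P<0$, so the full laws differ. From now on, assume that no such $A$ exists.

\paragraph{Step 2: isolating the unexposed core.}
Let $\tau=(C,T)$ be unexposed, and put $J=\{j:X_j\in\fa(C)\}$ and $W=\dn\{R_j:j\in J\}$. Let $\Sigma$ be the set of cores $\sigma=(C_\sigma,T_\sigma)\ge\tau$. For $\sigma\in\Sigma$, define
\[
 H_\sigma=C_\sigma\setminus(\pa(C_\sigma)\cup T_\sigma),\qquad
 f_\sigma=\prod_{a\in H_\sigma}\Bigl(1-\frac{v_a}{\pi}\Bigr)\prod_{a\in T_\sigma}\frac{v_a}{\pi}.
\]
Since $\gate(C_\sigma)\subseteq T_\sigma$, our assumption gives $H_\sigma\cap W=\emptyset$.

The function $f_\sigma$ is a $C_\sigma$-term. Indeed, by (F3) and feasibility, the product of the $v_a$ over $T_\sigma$ equals their product over $\pa(C_\sigma)\cap T_\sigma$, and it absorbs the product over the gates. The required factor $\chi(v_a)$ is present up to a constant for $a\in H_\sigma$. It equals $1$ on the support of $f_\sigma$ for $a\in T_\sigma$, and it can be cancelled by $\phi_a$ for $a\in\pa(C_\sigma)$.

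Represent $p_0$ by independent Bernoulli$(\pi)$ coins $\omega_a$, with $v_a=\prod_{b\preceq a}\omega_b$. The formula for $f_\sigma$ remains valid with $\omega$ in place of $v$, because $T_\sigma$ is closed downwards and contains the gates of $H_\sigma$. For $B\subseteq V$, let $\lambda_B$ be the functional that sets the coins in $B$ to $0$ and averages over all other coins. On functions of $v$ we have $\lambda_B=\lambda_{\up B}$. For a context $S$,
\[
 \lambda_S(f_\sigma)=\mathbf 1[H_\sigma\subseteq S,\ T_\sigma\cap S=\emptyset].
\]
If this equals $1$, then (F1) and (F3) show that $T_\sigma\subseteq T(C_\sigma,S)$ and that $C_\sigma$ is $S$-rigid. So $S$ generates a core $\rho\ge\sigma$. Thus all $\lambda_S(f_\sigma)$ vanish if $S$ generates no member of $\Sigma$. Otherwise, by (F2), $S$ generates exactly one $\rho\in\Sigma$, and (F3) gives
\[
 \lambda_S(f_\sigma)=M_{\rho\sigma}:=\mathbf 1[\sigma\le\rho,\ H_\sigma\cap T_\rho=\emptyset].
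\]
The matrix $M$ is triangular with unit diagonal. Therefore the $f_\sigma$ are linearly independent, and some nonzero combination $F=\sum_\sigma c_\sigma f_\sigma$ satisfies
\[
 \lambda_S(F)=\mathbf 1[S\text{ generates }\tau]\qquad\text{for every context }S.
\]

\paragraph{Step 3: hiding the perturbation.}
If $B\cap W=\emptyset$, then $\up B\cap W=\emptyset$. As $\tau$ is unexposed, it follows that $\lambda_B(F)=0$. For a single coin, evaluation at $0$ and averaging form a basis of the linear functionals. By taking tensor products, we conclude that the average of $F$ over the coins in $W$ is identically zero. Put
\[
 F^*=\sum_\sigma c_\sigma\pi^{|T_\sigma\cap W|}f_\sigma,
\]
which is nonzero by linear independence. Since $H_\sigma\cap W=\emptyset$, setting the coins in $W$ to $1$ in $F^*$ gives the average of $F$ over those coins. So $F^*$ vanishes whenever $R_j=1$ for all $j\in J$.

Choose values $x_J^0$ at which $F^*$ is not identically zero in its other arguments $v_{-J}$, and define
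\[
 F^{**}(v)=F^*(x_J^0,v_{-J})\prod_{j\in J}\chi(x_j).
\]
Every $X_j$ with $j\in J$ lies in every $\fa(C_\sigma)$, so $F^{**}$ is again a sum of $C_\sigma$-terms. All the sets $C_\sigma$ contain $C$. By Lemma~\ref{lem:real}, the law $p_0(1+\beta F^{**})\ne p_0$ lies in the model. It agrees with $p_0$ at every pattern in which all $X_j$ with $j\in J$ are recorded. At any other pattern, summing over a missing $X_j$ with $j\in J$ removes the perturbation. The two observed data laws are therefore equal. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

The criterion says that for every context and every core it generates, there exists an exposing context. Cores can be computed in polynomial time, so the problem lies in $\Pi_2^p$. By Corollary~\ref{cor:main}, it remains to prove hardness for chronological graphs.

Deciding the truth of $\forall Y\,\exists Z\,\varphi$ for a formula $\varphi$ in conjunctive normal form is $\Pi_2^p$-complete \citep{stock}. We may assume that every clause is nonempty and has only positive or only negative literals. To achieve this, replace each literal $\neg a$ by a new existential variable $\bar a$, and add the clauses $a\vee\bar a$ and $\neg a\vee\neg\bar a$.

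Construct the following graph, in which every listed vertex except $X_0$ is an indicator.
\begin{itemize}
\item Start with $R_0\mono z\to m\to k\leftarrow X_0$ and $z\leftrightarrow k$.
\item For each variable $a$, add a vertex $a$, with $a\leftrightarrow k$ if $a\in Y$ and $a\leftrightarrow z$ if $a\in Z$.
\item For each negative clause $c$, add $z\leftrightarrow b_c\leftrightarrow m$ and $b_c\to m$, and add $a\mono b_c$ for each variable $a$ of $c$.
\item For each positive clause $c$ with variables $a_1,\dots,a_l$, add the path $z\leftrightarrow b_{c,a_1}\leftrightarrow\dots\leftrightarrow b_{c,a_l}\leftrightarrow m$ and the edges $b_{c,a_i}\to a_i$.
\end{itemize}
The graph is chronological. A context defines a truth assignment in which a variable is false exactly when it belongs to the context.

Cores that do not contain $k$ are exposed, as are cores containing $k$ that are generated by a context without $R_0$. Let $S$ contain $R_0$ and generate a core $(C,T)$ with $k\in C$. Then $k\in S$ and $z$ is inactive, so $C=\{k\}\cup(S\cap Y)$. Every assignment to $Y$ arises in this way. We show that the core is exposed exactly when this assignment extends to one that satisfies $\varphi$.

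Suppose that $S'$ exposes the core. Then $z$ is active in $S'$. By (F3) and the maximality of $C$, we have $S'\cap Y=S\cap Y$. If $S'$ violates a negative clause $c$, then $C\cup\{z,m,b_c\}$ is $S'$-rigid. If it violates a positive clause $c$, then $C\cup\{z,m\}\cup\{a,b_{c,a}:a\in c\}$ is $S'$-rigid. Both cases contradict the maximality of $C$, so $S'$ satisfies $\varphi$.

Conversely, take a satisfying extension. Let $S'$ be the upward closure of the union of $S\cap\fa(C)$ and the set of false variables. Then $R_0,z\notin S'$, the contexts $S$ and $S'$ agree on $\fa(C)$, and every $b_c$ is inactive. Let $A\supseteq C$ be $S'$-rigid. Since $R_0\notin A$ and every $b_c$ lies in $S'$, each vertex of $A\setminus S'$ must have a child in $A$. Hence $A$ contains no true variable $a$, and therefore no $b_{c,a}$ with $a$ true. Every bidirected path from $z$ to $m$ is now cut, so $m\notin A$, and then $z\notin A$. Thus $A=C$, and $S'$ exposes the core. \qed

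\subsection{Proof of Proposition~\ref{prop:gap}}

Let $i,l$ range over $\{1,2,3\}$. Take binary partially observed variables $Y_i$, a partially observed variable $L$ with values in $\{0,1\}^3$, and further indicators $g_i,z_i,m_i,h_i$. The edges are
\[
\begin{gathered}
 Y_i\to L,\qquad z_i\to m_i\to h_i\leftarrow Y_i,\qquad m_i\leftrightarrow z_i\leftrightarrow h_i,\qquad L\to R_{Y_i}\leftarrow h_l,\\
 g_l\mono z_i,\qquad g_l\mono R_L,
\end{gathered}
\]
for all $i,l$, together with $g_l\mono R_{Y_i}$ for $l\ne i$.

We first check exposure. Let $S$ generate a core $(C,T)$ whose family contains a partially observed variable. If $C$ consists of a data variable or of some $R_{Y_i}$, then the context $S\cap\fa(C)$ exposes the core. Otherwise $C$ contains some $h_i$. If $S$ contains some $g_l$, then $C=\{h_i\}$, and $\up(\{g_i\}\cup(S\cap\fa(C)))$ exposes the core. If $S$ contains no $g_l$, then $S\setminus R_{Y_i}$ exposes it.

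Now take $\pi=1/2$. Using vertex names for their values, put $s_i=\chi(h_i)\chi(y_i)\in\{-1,1\}$. Then $s_i$ is an $\{h_i\}$-term, and $s_ig_1g_2g_3$ is a $D_i$-term for $D_i=\{z_i,m_i,h_i\}$. For a small $\beta\in(0,1)$, Lemma~\ref{lem:real} provides kernels for two laws $p_+$ and $p_-$ with
\[
 Q_{D_i}=Q_{D_i}^0\bigl(1\pm\beta s_i(1-g_1g_2g_3)\bigr),\qquad i=1,2,3.
\]
All other kernels are common to the two laws. The $g_i$ and $Y_i$ are uniform. The variable $L$ copies $y=(y_1,y_2,y_3)$ with probability $1-\gamma$ and is drawn uniformly otherwise. Define
\[
 w_i(y,h)=\begin{cases}(5-\beta^2)/6&\text{if }s_l=-s_i\text{ for both }l\ne i,\\ (1-\beta^2)/6&\text{otherwise,}\end{cases}
\]
and let $\bar w$ be its average over $y$. When active, $R_{Y_i}$ equals $1$ with probability $(w_i(L,h)-\gamma\bar w)/(1-\gamma)$. This lies in $(0,1)$ for small $\gamma>0$, and its average over $L$ given $y$ is $w_i(y,h)$.

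The laws agree when all $g_l=1$. Elsewhere $L$ is missing, and $p_+-p_-$ contains the nowhere vanishing factor
\[
 \prod_i(1+\beta s_i)-\prod_i(1-\beta s_i)=2\beta\,d(s),\qquad d(s)=s_1+s_2+s_3+\beta^2s_1s_2s_3.
\]
If at least two of the $g_l$ are $0$, all $Y_i$ are forced to be missing. The observed difference then vanishes because $\sum_sd(s)=0$. If only $g_i$ is $0$, the two variables $Y_l$ with $l\ne i$ are forced to be missing. For $R_{Y_i}=1$, the observed difference is proportional to
\[
 \sum_{s_l,\,l\ne i}w_i\,d(s)=\frac{s_i}{6}\Bigl[(1-\beta^2)\bigl((3+\beta^2)+2(1-\beta^2)\bigr)-(5-\beta^2)(1-\beta^2)\Bigr]=0.
\]
For $R_{Y_i}=0$, it is proportional to $\sum_s(1-w_i)d(s)=0$. So $p_+\ne p_-$, although their observed data laws coincide. \qed

\end{document}
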